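# ON REMOVING THE CONVEX HULL AND THE CLOSURE FROM CLARKE CALCULUS RULES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Jourani and Thibault proved a Clarke subdifferential rule for $f+h\circ g$, with $h$ epi-Lipschitz-like and $g:X\to Y$ strictly differentiable, under a qualification condition of Clarke type. We relax the hypothesis on $g$ and the qualification condition, one at a time. A strongly compactly Lipschitzian $g$ obeys the rule for all such qualified $f$ and $h$ if and only if it belongs to one of three explicit classes. For strictly differentiable $g$, the weaker approximate qualification always suffices if and only if $\dim X=1$ or both spaces have dimension at most two. Both questions are also settled for normal cones.

*AMS subject classification:* 49J52, 52A20, 58C20.
*Key words and phrases:* Clarke subdifferential, chain rule, qualification condition, fan.

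**0. Introduction.** This paper examines the sharpness of the calculus rules of Jourani and Thibault [10]. Let $g:X\to Y$ be a mapping between nonzero Banach spaces, let $y_0=g(x_0)$, and let $f$ and $h$ be lower semicontinuous functions, finite at $x_0$ and $y_0$ respectively. The rule in question is

$$(0)\qquad \partial(f+h\circ g)(x_0)\subset\partial f(x_0)+\bigcup_{y^*\in\partial h(y_0)}\partial(y^*\circ g)(x_0),$$

and its qualification condition is

$$(H)\qquad y^*\in\partial^\infty h(y_0),\quad 0\in\partial(y^*\circ g)(x_0)+\partial^\infty f(x_0)\ \Longrightarrow\ y^*=0 .$$

A subscript $G$ or $c$ will indicate Ioffe's geometric approximate subdifferential or Clarke's subdifferential.

Earlier rules required a directionally Lipschitzian function (Rockafellar [13], Ioffe [8]) or finite dimensional spaces (Ioffe [7], Rockafellar [14], Ward and Borwein [16]). Both situations are covered by taking $h$ epi-Lipschitz-like at $y_0$ in the sense of Borwein [3], as we do in this introduction. Jourani and Thibault show that $(H_G)$ implies $(0_G)$ when $g$ is strongly compactly Lipschitzian, and that $(H_c)$ implies $(0_c)$ when $g$ is strictly differentiable.

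Their Clarke rule thus concerns fewer mappings and needs a stronger qualification. Under the hypotheses of the $G$-rule, $(0_c)$ still holds with the right side replaced by its weak-star closed convex hull. For estimates of this kind see Clarke [5, Theorem 2.3.9], Rockafellar and Wets [15, Theorems 6.42 and 10.6], and the remark after Corollary 1.5 in [10]. Such estimates do not attach a multiplier $y^*$ to a given subgradient. More recently, Bivas, Krastanov and Ribarska [1] obtained Clarke sum and intersection rules without closure under strong tangential transversality, a hypothesis which again implies the Clarke qualification.

We determine exactly how far each of the two hypotheses can be relaxed toward that of the $G$-rule, the other being kept. To our knowledge the answers are new even in finite dimensions.

For the inner mapping, put $A(y^*):=\partial_c(y^*\circ g)(x_0)$. We say that $g$ is, at $x_0$,

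- of *type I* if $A(y^*)=[c,1]\Lambda y^*$ for all $y^*$, with a fixed $c\in[0,1]$ and a continuous linear $\Lambda:Y^*\to X^*$;
- of *type II* if all the sets $A(y^*)$ lie in a single one-dimensional subspace;
- of *type III* if $A(y^*)=\nu(y^*)P$ for all $y^*$, with a seminorm $\nu$ and a symmetric weak-star compact convex set $P$.

We prove that a strongly compactly Lipschitzian $g$ satisfies $(0_c)$ for all $f$ and $h$ obeying $(H_c)$ if and only if it is of one of these types (Theorem 2.5). Strictly differentiable mappings are of type I with $c=1$, and each type contains nondifferentiable mappings.

For the qualification, take $g$ strictly differentiable. Then $(H_G)$ always implies $(0_c)$ if and only if $\dim X=1$ or $\max(\dim X,\dim Y)\le2$ (Theorem 2.8). Moreover, every $h$ with $\partial_ch(y_0)\ne\emptyset$ and $\partial_c^\infty h(y_0)\ne\{0\}$ occurs in a counterexample (Theorem 2.7).

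Section 1 treats normal cones, for which both answers are different. Section 2 treats subdifferentials.

**1. Formulae for Clarke normal cones.** Throughout, $X$ and $Y$ are nonzero real Banach spaces. Cones contain the origin and need not be convex, and $\overline{\mathrm{co}}$ denotes the weak-star closed convex hull. The recession cone of a closed convex set $P$ is $P^\infty$. We refer to [5] and [8] for the normal cones $N_c$ and $N_G$. For either of them, $\partial f(x)$ and $\partial^\infty f(x)$ are the sections of $N(\operatorname{epi}f;x,f(x))$ at heights $-1$ and $0$. Base points are omitted when they are clear.

A vector $v$ lies in the Clarke tangent cone $T_c(S;x_0)$ if and only if, whenever $S\ni x_n\to x_0$ and $t_n\downarrow0$, there are $v_n\to v$ with $x_n+t_nv_n\in S$. The cones $T_c$ and $N_c$ are polar to each other. If $S$ is closed near $x_0$, then (see [8])

$$N_c(S;x_0)=\overline{\mathrm{co}}\,N_G(S;x_0).\tag{1.1}$$

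In finite dimensions $N_G$ is the cone of limits of Fréchet normals.

A set $D$ is *epi-Lipschitz-like* at $y_0$ if $D\cap(y_0+r\mathbb B_Y)+\,]0,r](v+\Omega)\subset D$ for some $r>0$, some vector $v$, and some closed convex $\Omega\ni0$ with weak-star locally compact polar. This holds if $D$ is invariant under translation by a closed subspace of finite codimension. A function is epi-Lipschitz-like if its epigraph is. Lipschitz functions have this property.

For strongly compactly Lipschitzian mappings see [9]. They include locally Lipschitz mappings into finite dimensional spaces, and strictly differentiable mappings (in the Fréchet sense, unless otherwise stated). Apart from Theorem 1.1, we need only two properties of such a $g$. It is Lipschitz near $x_0$. Also, for each $v\in X$, the quotients $t^{-1}[g(x+tv)-g(x)]$ approach a norm compact set $K_v$ as $x\to x_0$ and $t\downarrow0$. We take $K_v$ to be the set of their cluster points.

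For closed sets $C\ni x_0$ and $D\ni y_0$, the counterparts of $(0)$ and $(H)$ are

$$(0')\qquad N(C\cap g^{-1}(D);x_0)\subset N(C;x_0)+\bigcup_{y^*\in N(D;y_0)}\partial(y^*\circ g)(x_0),$$

$$(R)\qquad y^*\in N(D;y_0),\quad 0\in\partial(y^*\circ g)(x_0)+N(C;x_0)\ \Longrightarrow\ y^*=0 .$$

By (1.1), $(R_c)$ implies $(R_G)$ and $(H_c)$ implies $(H_G)$. We use the following results of Jourani and Thibault.

THEOREM 1.1 ([10]). *Let $g$ be strongly compactly Lipschitzian at $x_0$. Let $C,D$ be closed and $f,h$ lower semicontinuous as above, with $D$ and $h$ epi-Lipschitz-like at $y_0$.*

(a) *$(R_G)$ implies $(0'_G)$.*

(b) *$(H_G)$ implies $(0_G)$, and also*
$$\partial_G^\infty(f+h\circ g)(x_0)\subset\partial_G^\infty f(x_0)+\bigcup_{y^*\in\partial_G^\infty h(y_0)}\partial_G(y^*\circ g)(x_0).$$

(c) *There are $b_1,\dots,b_m\in Y$ with $\|y^*\|\le\sum_i|\langle y^*,b_i\rangle|$ for all $y^*\in N_c(D;y_0)$.*

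These are Theorem 1.10, Theorem 2.1 and Lemma 1.8 of [10]. The singular inclusion in (b) is inclusion (4) in the proof of that Theorem 2.1, applied to $(x^*,0,0)$ instead of $(x^*,-1,-1)$.

Let $\kappa$ be a Lipschitz constant of $g$ near $x_0$. For $p,q\in Y^*$ and $\lambda\in\mathbb R$ we have

$$A(\lambda p)=\lambda A(p),\qquad A(p+q)\subset A(p)+A(q),\qquad A(p)\subset\kappa\|p\|\mathbb B_{X^*}.\tag{1.2}$$

Thus $A$ is an odd fan in the sense of Ioffe [6]. It is Lipschitz for the Hausdorff distance, and $A(p+q)=A(p)$ whenever $A(q)=\{0\}$. Its support function
$$\sigma(p,v):=\max_{x^*\in A(p)}\langle x^*,v\rangle=(p\circ g)^\circ(x_0;v)$$
is continuous, and sublinear in each variable. We write $A(Q):=\bigcup_{p\in Q}A(p)$.

Part (b) of the next lemma adapts the boundedness argument of [10, Theorem 1.10].

LEMMA 1.2. (a) *If $g$ is of type I, II or III, then $A(Q)$ is convex for every convex $Q\subset Y^*$.*

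(b) *Let $g$ be strongly compactly Lipschitzian at $x_0$, and let $P\subset X^*$ and $Q\subset Y^*$ be nonempty, convex and weak-star closed. Suppose that $\|y^*\|\le\beta+\sum_{i=1}^m|\langle y^*,b_i\rangle|$ on $Q$, for some $\beta\ge0$ and $b_i\in Y$. Suppose also that no nonzero $y^*\in Q^\infty$ satisfies $0\in A(y^*)+P^\infty$. Then $P+A(Q)$ is weak-star closed.*

PROOF. (a) For type I, $A(Q)=[c,1]\Lambda Q$, which is convex because $c\ge0$. For type II, $A(Q)$ is a connected subset of a line. For type III, it is the union of a nested family of convex sets.

(b) We have $\sigma(y^*,v)=\max_{y\in K_v}\langle y^*,y\rangle$, so $\sigma(\cdot,v)$ is weak-star continuous on bounded sets. Hence the graph of $A$ contains the weak-star limits of its bounded nets.

Let $u_j^*+w_j^*\to x^*$ weak-star, with $u_j^*\in P$, $y_j^*\in Q$ and $w_j^*\in A(y_j^*)$. Along a subnet, $r_j:=\|y_j^*\|$ is bounded or tends to $\infty$. In the first case $(y_j^*,w_j^*)$ has a convergent subnet, and $x^*\in P+A(Q)$ follows.

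In the second case we may assume that $y_j^*/r_j\to y^*\in Q^\infty$ and $w_j^*/r_j\to w^*\in A(y^*)$. Then $u_j^*/r_j\to-w^*$, so $-w^*\in P^\infty$. Since $1\le\sum_i|\langle y^*,b_i\rangle|$, we have $y^*\ne0$, a contradiction. ∎

LEMMA 1.3. *Suppose that each $A(p)$ lies in a one-dimensional subspace and that $g$ is not of type II. Then there is $c\in[-1,1]$ such that every $A(p)$ has the form $[c,1]e(p)$ with $e(p)\in X^*$. If $c>-1$, the map $e$ is linear and continuous. If $c=-1$ and $e(p),e(q)$ are independent, then $A(p+q)=[-1,1](e(p)\pm e(q))$ for one choice of sign.*

PROOF. Put $e(p)=0$ if $A(p)=\{0\}$. Otherwise write $A(p)=[c(p),1]e(p)$ with $c(p)\in[-1,1]$. The number $c(p)$ is unique. So is $e(p)$, except for its sign when $c(p)=-1$.

Let $e(p),e(q)$ be independent, and let $\pi$ be the projection of their span onto $\mathbb Re(p)$ along $e(q)$. The inclusions
$$A(p+q)\subset A(p)+A(q),\qquad A(p)\subset A(p+q)-A(q)$$
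give $\pi A(p+q)=A(p)$. Hence $c(p+q)=c(p)$ and $\pi e(p+q)=e(p)$, up to sign if $c(p)=-1$. The same holds with $p$ and $q$ exchanged. This proves the last assertion and shows that $c(p)=c(q)$.

Since $g$ is not of type II, two nonzero dependent vectors $e(p),e(q)$ are both independent of some $e(r)$. So $c$ is constant.

Let $c>-1$. The map $e$ is homogeneous, and $\|e(p)\|\le\kappa\|p\|$. It is additive on pairs whose images are independent, or one of whose images is zero. For any other pair, take $r$ as above. Then
$$e(p+q)+e(r)=e(p+q+r)=e(p)+e(q+r)=e(p)+e(q)+e(r).\qquad∎$$

We also need Clarke's gradient formula along finite dimensional subspaces (compare Páles and Zeidan [11]). Let $L\subset X$ and $V\subset Y^*$ be finite dimensional subspaces. For $p\in V$, let $J(x)p\in L^*$ be the derivative at $0$ of $L\ni v\mapsto\langle p,g(x+v)\rangle$. We use only points $x$ at which it exists for all $p\in V$, and we may discard any set that is Lebesgue null in every translate of $L$.

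Let $\mathcal J$ be the set of limits of the linear maps $J(x)$ as $x\to x_0$. The theorems of Rademacher and Fubini, applied in each translate of $L$, give $\sigma(p,v)=\limsup_{x\to x_0}\langle J(x)p,v\rangle$ for $v\in L$. Therefore

$$A(p)|_L=\mathrm{co}\{Jp:J\in\mathcal J\}\qquad(p\in V).\tag{1.3}$$

We can now describe the inner mappings for which Theorem 1.11 of [10] remains true.

THEOREM 1.4. *Let $g$ be strongly compactly Lipschitzian at $x_0$. The following are equivalent.*

(a) *$(0'_c)$ holds for all closed $C\ni x_0$ and $D\ni y_0$ such that $D$ is epi-Lipschitz-like at $y_0$ and $(R_c)$ holds.*

(b) *$g$ is of type I or II, or $0\in A(y^*)$ for every $y^*\in Y^*$.*

PROOF. Assume (b). Under its last alternative, $(R_c)$ forces $N_c(D)=\{0\}$. So in all cases $N_c(C)+A(N_c(D))$ is convex, by Lemma 1.2(a). It is weak-star closed by Lemma 1.2(b) and Theorem 1.1(c). It contains $N_G(C\cap g^{-1}(D))$ by Theorem 1.1(a). Now (1.1) gives (a).

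Assume (a), and suppose that the open set $O:=\{p:0\notin A(p)\}$ is nonempty. Fix $p\in O$, choose $v_0$ with $\sigma(p,v_0)<0$, and put $\phi=p\circ g$. We claim that $A(p)$ lies in a one-dimensional subspace.

Otherwise there is a plane $L\ni v_0$ such that $A(p)|_L$ spans $L^*$. Near $x_0$ the function $\phi$ decreases strictly in the direction $v_0$, so there the set $\{\phi=\phi(x_0)\}$ is null in each translate of $L$. By (1.3) there are $x_n\to x_0$, $n\ge1$, with $\phi(x_n)\ne\phi(x_0)$, such that the sequence $a_n:=J(x_n)p$ has two independent cluster points. Put
$$\Sigma=\{\phi(x_n):n\ge0\},\qquad D=p^{-1}(\Sigma),\qquad C=X,\qquad S=g^{-1}(D).$$
The set $D$ is closed and invariant under $\ker p$. So it is epi-Lipschitz-like, $N_c(D)\subset\mathbb Rp$, and $(R_c)$ holds.

Let $v\in L\cap T_c(S;x_0)$. For $n\ge1$, the distance $d_n$ from $\phi(x_n)$ to the rest of $\Sigma$ is positive. Choose $t_n\downarrow0$ with $t_n/d_n\to0$ and
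$$t_n^{-1}[\phi(x_n+t_nv)-\phi(x_n)]-\langle a_n,v\rangle\to0 .$$
There are $v_n\to v$ with $x_n+t_nv_n\in S$. Since $\phi$ is Lipschitz, $\phi(x_n+t_nv_n)=\phi(x_n)$ for large $n$. Hence $\langle a_n,v\rangle\to0$, and so $v=0$.

The convex cone $N_c(S)|_L$ therefore has polar $\{0\}$, and equals $L^*$. But $\mathbb RA(p)|_L$ contains no nonzero functional vanishing at $v_0$. This contradicts $(0'_c)$ and proves the claim.

Now take any $q\in Y^*$ and any finite dimensional $L$, and use (1.3) with $V=\operatorname{span}\{p,q\}$. For $J,J'\in\mathcal J$, the polynomial map $r\mapsto Jr\wedge J'r$ vanishes on $O\cap V$ by the claim. Hence it vanishes on $V$. As $L$ is arbitrary, $A(q)$ lies in a one-dimensional subspace. If $g$ is not of type II, Lemma 1.3 applies, and $c>0$ because $0\notin A(p)$. So $g$ is of type I. ∎

We turn to the qualification condition. The positive results rest on the following facts about cones.

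LEMMA 1.5. *Let $M$ be a closed cone in a finite dimensional space $Z$, and let $K=\overline{\mathrm{co}}\,M$.*

(a) *If $k\in K\setminus M$, the smallest face $\Phi$ of $K$ containing $k$ has dimension at least two, and $\Phi-\mathbb R_+k=\operatorname{span}\Phi$.*

(b) *If $\dim Z\le2$, then $K=\mathrm{co}\,M$.*

(c) *If $\dim Z\le3$ and $\Lambda$ is a linear map on $Z$ with $M\cap\ker\Lambda=\{0\}$, then $\Lambda M$ is closed and $\Lambda K=\overline{\mathrm{co}}\,\Lambda M$.*

(d) *If $\dim Z\le3$ and $M'\subset Z$ is a closed cone with $M\cap(-M')=\{0\}$, then $K+\overline{\mathrm{co}}\,M'$ is closed.*

PROOF. (a) The point $k$ is nonzero and lies in the relative interior of $\Phi$, which gives the equality. Note that $\Phi$ contains the lineality space of $K$.

Suppose that $\Phi$ is a ray. Then $K$ is pointed and has a compact base, so $\mathrm{co}\,M$ is closed. Thus $k$ is a sum of elements of $M$. These lie on the ray $\Phi$, so $k\in M$, a contradiction.

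Suppose that $\Phi=\mathbb Rk$. Then $\Phi$ is the lineality space, so some linear form $u$ vanishes at $k$ and is positive on $K\setminus\mathbb Rk$. Take a linear form $w$ with $w(k)=-1$. On the compact set of unit vectors of $M$ we have $u\ge0$. The only possible zero of $u$ there is $-k/\|k\|$, where $w>0$. So for large $\lambda$ we have $\lambda u+w\ge0$ on $M$, and hence on $K$. This fails at $k$.

(b) By (a), every $k\in K\setminus M$ is interior to $K$, and so belongs to $\mathrm{co}\,M$.

(c) By compactness, $\|\Lambda m\|\ge\delta\|m\|$ on $M$ for some $\delta>0$. So $\Lambda M$ is closed. The equality is clear if $\Lambda$ is injective. Otherwise $\Lambda$ has rank at most two, and (b) applies to the inclusions $\mathrm{co}\,\Lambda M\subset\Lambda K\subset\overline{\mathrm{co}}\,\Lambda M$.

(d) Put $K'=\overline{\mathrm{co}}\,M'$. If $K\cap(-K')=\{0\}$, the sum is closed by [12, Corollary 9.1.2]. Otherwise take $k\ne0$ in this intersection. Then $k\notin M$ or $-k\notin M'$, and by symmetry we assume the former. By (a), the convex cone $K+K'$ contains a subspace of codimension at most one. It is therefore a hyperplane, a closed half-space or $Z$. ∎

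THEOREM 1.6. *For given $X$ and $Y$, the following are equivalent.*

(a) *$(R_G)$ implies $(0'_c)$ whenever $g$ is strictly differentiable at $x_0$, the sets $C\ni x_0$ and $D\ni y_0$ are closed, and $D$ is epi-Lipschitz-like at $y_0$.*

(b) *$\dim X\le2$, or $\max(\dim X,\dim Y)\le3$.*

PROOF. Assume (b), and put $\Lambda=g'(x_0)^*$. By Theorem 1.1(a), the convex cone $N_c(C)+\Lambda N_c(D)$ contains $N_G(C\cap g^{-1}(D))$. If $\dim X\le2$, we conclude by (1.1) and Lemma 1.5(b). If both dimensions are at most three, this cone is closed: apply Lemma 1.5(c) to $N_G(D)$, and then Lemma 1.5(d) to $N_G(C)$ and $\Lambda N_G(D)$. We again conclude by (1.1).

For the converse, consider
$$E=\Big\{z\in\mathbb R^4:\ z_4+|z_3|\ge z_1+\sqrt{z_1^2+z_2^2}\Big\}.$$
The right side of the inequality is the support function of the closed disk $\Delta$ with center $(1,0)$ and radius $1$. So $E$ is the union of two closed convex cones, whose polars are $\mathbb R_+(\Delta\times\{\pm1\}\times\{-1\})$. Every Fréchet normal to $E$ lies in one of these polars. Consequently
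$$N_G(E;0)\cap\mathbb Re_4=\{0\},\qquad N_c(E;0)\subset\mathbb R_+(\Delta\times[-1,1]\times\{-1\}).$$
In particular, no element of $N_c(E;0)$ has $(0,1)$ as its first two coordinates.

Let $S=\{z\in\mathbb R^3:(z,0)\in E\}$. For $r>0$ and $0<\theta<\pi$, the boundary of $S$ is smooth at $r(\cos\theta,\sin\theta,\pm(1+\cos\theta))$, with outer normal $(1+\cos\theta,\sin\theta,\mp1)$. Letting $r\downarrow0$ and averaging, we get $(1+\cos\theta,\sin\theta,0)\in N_c(S;0)$. Dividing by $\sin\theta$ and letting $\theta\uparrow\pi$, we get
$$(0,1,0)\in N_c(S;0).$$
Thus $(R_G)$ holds and $(0'_c)$ fails at the origin in both of the following cases:

- $X=\mathbb R^4$, $Y=\mathbb R$, $C=E$, $D=\{0\}$ and $g(z)=z_4$;
- $X=C=\mathbb R^3$, $Y=\mathbb R^4$, $D=E$ and $g(z)=(z,0)$.

If (b) fails, then up to isomorphism $X=X_0\times X_1$ and $Y=Y_0\times Y_1$, where $(X_0,Y_0)$ is one of these two pairs. Use $C\times X_1$, $D\times Y_1$ and the mapping $(x,x')\mapsto(g(x),0)$. The set $D\times Y_1$ is epi-Lipschitz-like, and each normal cone is the product of the former one with $\{0\}$. So the failure persists. ∎

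For semialgebraic sets, the same threshold bounds the size of the set where the intersection formula fails.

COROLLARY 1.7. *Let $C,D\subset\mathbb R^n$ be closed and semialgebraic. The points $x\in C\cap D$ at which*
$$N_G(C;x)\cap(-N_G(D;x))=\{0\}\quad\text{but}\quad N_c(C\cap D;x)\not\subset N_c(C;x)+N_c(D;x)$$
*lie in a semialgebraic set of codimension at least four. This bound is attained for every $n\ge4$.*

PROOF. Take a finite semialgebraic Whitney stratification of $\mathbb R^n$ compatible with $C$ and $D$. As in [2], Whitney's condition (a) shows that $N_G(C;x)$ and $N_G(D;x)$ are orthogonal to the stratum through $x$. If that stratum has codimension at most three, Lemma 1.5(d) applies in its normal space. The formula then follows from Theorem 1.1(a) and (1.1).

For $C=E\times\mathbb R^{n-4}$ and $D=\{z_4=0\}$, the qualification holds and the formula fails on $\{0\}\times\mathbb R^{n-4}$. ∎

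**2. Subdifferential calculus.** In this section $f:X\to\mathbb R\cup\{+\infty\}$ and $h:Y\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous, and finite at $x_0$ and $y_0$ respectively. Put
$$F=f+h\circ g,\qquad \mathcal R=\partial_cf(x_0)+A(\partial_ch(y_0)),$$
so that $(0_c)$ reads $\partial_cF(x_0)\subset\mathcal R$. When a Clarke subdifferential is nonempty, its recession cone is the singular Clarke subdifferential. We first record the convexified estimate mentioned in the introduction.

PROPOSITION 2.1. *Let $g$ be strongly compactly Lipschitzian at $x_0$, let $h$ be epi-Lipschitz-like at $y_0$, and let $(H_G)$ hold. Then $\partial_cF(x_0)\subset\overline{\mathrm{co}}\,\mathcal R$.*

PROOF. By Theorem 1.1(b), $\partial_GF(x_0)\subset\mathcal R$. If $\mathcal R$ is empty, then $N_G(\operatorname{epi}F)\subset X^*\times\{0\}$, and $\partial_cF(x_0)$ is empty by (1.1).

Otherwise fix $u^*\in\partial_cf(x_0)$ and $p\in\partial_ch(y_0)$. Let $\mathcal K$ be the weak-star closed convex cone generated by $\mathcal R\times\{-1\}$. By Theorem 1.1(b), any element of $\partial_G^\infty F(x_0)$ has the form $v^*+w^*$, with $v^*\in\partial_c^\infty f(x_0)$, $w^*\in A(q)$ and $q\in\partial_c^\infty h(y_0)$. By (1.2) there are $w_n^*\in A(p+nq)$ with $\|w_n^*-nw^*\|\le\kappa\|p\|$. Hence
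$$(v^*+w^*,0)=\lim_n n^{-1}(u^*+nv^*+w_n^*,-1)\in\mathcal K .$$
So $\mathcal K$ contains $N_G(\operatorname{epi}F)$, and therefore $N_c(\operatorname{epi}F)$. Its section at height $-1$ is $\overline{\mathrm{co}}\,\mathcal R$. ∎

In the next three statements $g$ need only be Lipschitz near $x_0$. The first shows that any nonconvex image of a segment is detected by an outer function. Its category argument is modeled on Borwein and Wang [4].

LEMMA 2.2. *If $A([p,q])$ is not convex, there is a Lipschitz function $h$ on $Y$ with*
$$\partial_ch(y_0)\subset[p,q]\quad\text{and}\quad\partial_c(h\circ g)(x_0)\not\subset A([p,q]).$$

PROOF. The set $A([p,q])$ is weak-star compact, and by (1.2) it is contained in $\mathrm{co}(A(p)\cup A(q))$. Being nonconvex, it omits some point $x^*$ of this hull. So there is a finite dimensional subspace $L\subset X$ with $x^*|_L\notin A([p,q])|_L$.

Let $\Theta$ be the set of nondecreasing 1-Lipschitz functions $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$. It is compact and metrizable for locally uniform convergence. Put
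$$h_\theta(y)=\langle p,y\rangle+\theta(\langle q-p,y\rangle).$$
Since $h_\theta(y+w)-h_\theta(y)\le\max(\langle p,w\rangle,\langle q,w\rangle)$, we have $\partial_ch_\theta(y_0)\subset[p,q]$.

For $v\in L$, $r\in\{p,q\}$ and $n\ge1$, let $U(v,r,n)$ consist of those $\theta$ for which
$$t^{-1}[h_\theta(g(x+tv))-h_\theta(g(x))]>\sigma(r,v)-1/n$$
for some $x$ and $t$ with $\|x-x_0\|<1/n$ and $0<t<1/n$. This set is open. It is also dense. Indeed, replace $\theta'$ by $0$ (if $r=p$) or by $1$ (if $r=q$) on a short interval around $\langle q-p,y_0\rangle$. This changes $\theta$ arbitrarily little, and makes $h_\theta-r$ constant near $y_0$.

By Baire's theorem, some $\theta$ belongs to all the $U(v,r,n)$ with $v$ in a countable dense subset of $L$. For $h=h_\theta$, continuity in $v$ gives
$$(h\circ g)^\circ(x_0;v)\ge\max(\sigma(p,v),\sigma(q,v))\ge\langle x^*,v\rangle\qquad(v\in L).$$
By the Hahn–Banach theorem, $x^*|_L$ extends to an element of $\partial_c(h\circ g)(x_0)$. This element is not in $A([p,q])$. ∎

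LEMMA 2.3. *Suppose that $A$ maps every segment onto a convex set. For $p,q\in Y^*$ put $\alpha=\sigma(p,\cdot)$ and $\beta=\sigma(q,\cdot)$. Then $\alpha/\beta$ is locally constant on the open set*
$$W(p,q)=\Big\{v\in X:\ \alpha(v)>0,\ \beta(v)>0,\ \sigma\Big(\frac p{\alpha(v)}+\frac q{\beta(v)},v\Big)<2\Big\}.$$

PROOF. Fix $v\in W(p,q)$, and put $p'=p/\alpha(v)$ and $q'=q/\beta(v)$. The convex function $\sigma(\cdot,v)$ equals $1$ at $p'$ and $q'$, and is less than $1$ at their midpoint. So it is less than $1$ on $]p',q'[$.

Let $\Pi=\{x^*:\langle x^*,v\rangle=1\}$. The convex set $A([p',q'])\cap\Pi$ is then the union of the nonempty weak-star compact sets $A(p')\cap\Pi$ and $A(q')\cap\Pi$. By connectedness they share a point $x^*$. Thus $\alpha(v)x^*$ is a subgradient of the convex function $\alpha$ at $v$, and $\beta(v)x^*$ is a subgradient of $\beta$ at $v$.

Hence, along any segment in $W(p,q)$, the Lipschitz functions $\log\alpha$ and $\log\beta$ have equal derivatives wherever both are differentiable. Their difference is therefore constant on the segment. ∎

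PROPOSITION 2.4. *The fan $A$ maps every segment onto a convex set if and only if $g$ is of type I, II or III.*

PROOF. Sufficiency is Lemma 1.2(a). For necessity, call $p$ *thick* if $A(p)$ contains two independent elements. The thick points form an open set.

*Case 1: no point is thick.* If $g$ is not of type II, Lemma 1.3 applies, and it remains to exclude $c<0$. Suppose that $c<0$, and choose $p,q$ with $e(p),e(q)$ independent. For $0<t<1$,
$$A(tp+(1-t)q)=[c,1]\big(te(p)+\varepsilon(1-t)e(q)\big),$$
where $\varepsilon=\pm1$ does not depend on $t$, by continuity. So
$$A([p,q])\subset\{ae(p)+be(q):\varepsilon ab\ge0\}.$$
Thus $A([p,q])$ contains $ce(p)$ and $-\varepsilon ce(q)$ but not their midpoint, a contradiction.

*Case 2: some point is thick.* We show in three steps that $g$ is of type III.

*Step 1. If $p$ is thick, then $A(p)$ is symmetric.* Put $\alpha=\sigma(p,\cdot)$ and $\beta=\sigma(-p,\cdot)$, so that $\beta(v)=\alpha(-v)$. The set $Z=\{\alpha\le0,\ \beta\le0\}$ is the annihilator of $A(p)$ in $X$. It has codimension at least two, so $X\setminus Z$ is path connected.

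If $\alpha(v)>0$ and $\beta(v)>0$, then $\sigma(p/\alpha(v)-p/\beta(v),v)$ equals $1-\alpha(v)/\beta(v)$ or $1-\beta(v)/\alpha(v)$. Hence $v\in W(p,-p)$. By Lemma 2.3, the continuous function
$$\rho=\frac{\alpha^+}{\alpha^++\beta^+}\quad\text{on }X\setminus Z$$
is locally constant where $0<\rho<1$. By connectedness it is constant. Since $\rho(-v)=1-\rho(v)$, its value is $1/2$. So $\alpha=\beta>0$ off $Z$, and both vanish on $Z$.

*Step 2. If $p$ is thick and $\sigma(p,v_0),\sigma(p,v_1)>0$, then $\sigma(q,v_1)/\sigma(q,v_0)$ is constant for $q$ near $p$.* Join $v_0$ to $v_1$ by a compact path $\Gamma$ in $X\setminus Z$. As $q\to p$, the functions $\sigma(q,\cdot)$ converge uniformly on $\Gamma$ to the positive function $\sigma(p,\cdot)=\sigma(-p,\cdot)$. Hence
$$\frac{-p}{\sigma(-p,v)}+\frac q{\sigma(q,v)}\to0\quad\text{uniformly for }v\in\Gamma .$$
So $\Gamma\subset W(-p,q)$ for $q$ near $p$. By Lemma 2.3, $\sigma(q,\cdot)/\sigma(p,\cdot)$ is then constant on $\Gamma$, as required.

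*Step 3. Fix a thick $p$ and put $P=A(p)$. Then every $A(q)$ is a nonnegative multiple of $P$.* Let $p_t=(1-t)p+tq$. If $A(p_t)=\{0\}$ for some $t\in\,]0,1]$, then $tA(q)=A(-(1-t)p)=(1-t)P$, and we are done.

Otherwise let $I$ be the set of $t\in[0,1]$ for which $A(p_t)$ is a positive multiple of $P$. It is closed and contains $0$. Fix $v_0$ with $\sigma(p,v_0)>0$, and let $s\in I$. On some relatively open interval around $s$, the points $p_t$ are thick and $\sigma(p_t,v_0)>0$. For each $v\in X$, the function
$$t\mapsto\sigma(p_t,v)/\sigma(p_t,v_0)$$
is continuous on this interval. It is nonnegative by Step 1, and locally constant where positive by Step 2. So it is constant, and the interval lies in $I$. Hence $I=[0,1]$.

We conclude that $A(q)=\nu(q)P$ for all $q$. Here $\nu=\sigma(\cdot,v_0)/\sigma(p,v_0)$ is sublinear, and it is even because $P$ is symmetric. ∎

The following theorem extends Theorem 2.3 of [10], and shows that no further extension is possible among strongly compactly Lipschitzian mappings.

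THEOREM 2.5. *Let $g$ be strongly compactly Lipschitzian at $x_0$. The following are equivalent.*

(a) *$(0_c)$ holds for all $f$ and $h$ such that $h$ is epi-Lipschitz-like at $y_0$ and $(H_c)$ holds.*

(b) *$\partial_c(h\circ g)(x_0)\subset A(\partial_ch(y_0))$ for every Lipschitz function $h$ on $Y$.*

(c) *$g$ is of type I, II or III at $x_0$.*

PROOF. A Lipschitz $h$ is epi-Lipschitz-like and has $\partial_c^\infty h(y_0)=\{0\}$. So (a) implies (b). Lemma 2.2 and Proposition 2.4 show that (b) implies (c).

Assume (c), and let $f,h$ be as in (a). The set $\mathcal R$ is convex by Lemma 1.2(a). If it is nonempty, apply Lemma 1.2(b) with $P=\partial_cf(x_0)$ and $Q=\partial_ch(y_0)$. The required inequality comes from Theorem 1.1(c) for $\operatorname{epi}h$, and the recession condition is $(H_c)$. So $\mathcal R$ is weak-star closed. Proposition 2.1 now gives (a). ∎

REMARK. Each type contains mappings that are not differentiable at $x_0=0$.

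- Near the origin of the Euclidean space $\mathbb R^n$, let $g(x)=\lambda(x)x$ with $\lambda(x)=2+\sin\log\log(1/\|x\|)$, and $g(0)=0$. Then $g'(x)-\lambda(x)\mathrm{Id}\to0$ as $x\to0$. So $A(y^*)=[1,3]y^*$, and $g$ is of type I.
- Every Lipschitz mapping on $X=\mathbb R$ is of type II.
- The mapping $g(x)=\|x\|b$, with $b\in Y\setminus\{0\}$, is of type III. ∎

Outside type II, a single nondegenerate smooth component rules out all such examples.

COROLLARY 2.6. *Let $g$ be strongly compactly Lipschitzian at $x_0$ and not of type II. Suppose that some $y^*\circ g$ is strictly differentiable at $x_0$ with nonzero derivative. Then the conditions of Theorem 2.5 hold if and only if $g$ is strictly differentiable at $x_0$ in the Hadamard sense of [5].*

PROOF. One value of $A$ is a nonzero singleton. This excludes type III and forces $c=1$ in type I. So (c) says that $A$ is single-valued, or equivalently that every $K_v$ is a singleton. This means that the quotients $t^{-1}[g(x+tv)-g(x)]$ converge for each $v$. Their limit is linear and continuous in $v$, since its pairing with $p$ is $\langle\Lambda p,v\rangle$. For a Lipschitz mapping, this is strict Hadamard differentiability. ∎

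We return to the qualification condition. The classical concave function $\sqrt{\xi_1\xi_2}$ has a superdifferential at the origin with nonclosed projections. We use a folded version of it:
$$\varphi(\xi)=\begin{cases}-2\sqrt{\xi_1(\xi_3+|\xi_2|)}&\text{if }\xi_1\ge0\text{ and }\xi_3+|\xi_2|\ge0,\\ +\infty&\text{elsewhere in }\mathbb R^3.\end{cases}$$
Its epigraph is the union of the two closed convex cones obtained by replacing $|\xi_2|$ with $\pm\xi_2$. Their polars are
$$\{(-\alpha,\mp\beta,-\beta,-\tau):\ \alpha,\beta,\tau\ge0,\ \alpha\beta\ge\tau^2\}.$$
The union of these polars contains $N_G(\operatorname{epi}\varphi;0)$. The conditions on $(\alpha,\beta,\tau)$ define a closed convex cone, so by (1.1) they also hold on $N_c(\operatorname{epi}\varphi;0)$. Therefore

$$\partial_G^\infty\varphi(0)\subset\{\xi^*:|\xi_2^*|=|\xi_3^*|\},\qquad\partial_c\varphi(0)\subset\{\xi^*:\xi_1^*<0\}.\tag{2.1}$$

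THEOREM 2.7. *Let $h$ be epi-Lipschitz-like at $y_0$. The following are equivalent.*

(a) *$(H_G)$ implies $(0_c)$ for every $X$, every $f$, and every $g$ strictly differentiable at a point $x_0$ with $g(x_0)=y_0$.*

(b) *$\partial_ch(y_0)=\emptyset$ or $\partial_c^\infty h(y_0)=\{0\}$.*

*If* (b) *fails, there is a counterexample in which $X=Y\times\mathbb R^2$ and $g$ is the projection onto $Y$.*

PROOF. If $\partial_ch(y_0)=\emptyset$, use Proposition 2.1. If $\partial_c^\infty h(y_0)=\{0\}$, then $(H_c)$ holds and Theorem 2.5 applies.

Suppose that (b) fails. We may assume $y_0=0$. Choose $y^*\in\partial_ch(0)$ and a nonzero $k\in\partial_c^\infty h(0)$. With $X$ and $g$ as stated and $x_0=0$, put
$$f(y,\xi_1,\xi_2)=\varphi(\xi_1,\xi_2,\langle k,y\rangle).$$
The set $\operatorname{epi}f$ is linearly isomorphic to $\operatorname{epi}\varphi\times\ker k$. So the subgradients of $f$ at $0$, of each kind, have the form $(\xi_3^*k,\xi_1^*,\xi_2^*)$, where $\xi^*$ is a subgradient of $\varphi$ of the same kind. By (2.1), $(H_G)$ holds and every element of $\mathcal R$ has a negative second component. It is thus enough to prove that $(y^*,0,0)\in\partial_cF(0)$.

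Let $(w,\zeta_1,\zeta_2,\rho)\in T_c(\operatorname{epi}F)$. We must show that $\langle y^*,w\rangle\le\rho$. Fix $\alpha>0$, choose $\varepsilon=\pm1$ with $\varepsilon\zeta_2\le0$, and put $\eta=\langle k,w\rangle+\varepsilon\zeta_2$. We claim that

$$(w,\ \rho+\alpha\zeta_1+\eta/\alpha)\in T_c(\operatorname{epi}h).\tag{2.2}$$

Let $(y_n,r_n)\to(0,h(0))$ in $\operatorname{epi}h$, and let $t_n\downarrow0$. Set
$$s_n=\sqrt{t_n}+|\langle k,y_n\rangle|,\qquad x_n=\big(y_n,\ s_n/\alpha^2,\ \varepsilon(s_n-\langle k,y_n\rangle)\big).$$
Then $f(x_n)=-2s_n/\alpha$, and $(x_n,r_n+f(x_n))\to(0,F(0))$ in $\operatorname{epi}F$. So there are $v_n=(w_n,\zeta_{1n},\zeta_{2n})\to(w,\zeta_1,\zeta_2)$ and $\rho_n\to\rho$ with
$$h(y_n+t_nw_n)+f(x_n+t_nv_n)\le r_n+f(x_n)+t_n\rho_n .$$
Both $s_n$ and the modulus of the last coordinate of $x_n$ are at least $\sqrt{t_n}$. Hence the last coordinate of $x_n+t_nv_n$ has sign $\varepsilon$ for large $n$, and expansion of the square root gives
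$$f(x_n+t_nv_n)=f(x_n)-t_n(\alpha\zeta_1+\eta/\alpha)+o(t_n).$$
Therefore $h(y_n+t_nw_n)\le r_n+t_n(\rho+\alpha\zeta_1+\eta/\alpha+o(1))$, which proves (2.2).

Pairing (2.2) with the Clarke normal $(k,0)$ gives $\langle k,w\rangle\le0$, so $\eta\le0$. Pairing it with $(y^*,-1)$ then gives $\langle y^*,w\rangle\le\rho+\alpha\zeta_1$. It remains to let $\alpha\downarrow0$. ∎

When the spaces are fixed instead of the outer function, the result is as follows.

THEOREM 2.8. *For given $X$ and $Y$, the following are equivalent.*

(a) *$(H_G)$ implies $(0_c)$ whenever $g$ is strictly differentiable at $x_0$ and $h$ is epi-Lipschitz-like at $y_0$.*

(b) *$\dim X=1$, or $\max(\dim X,\dim Y)\le2$.*

PROOF. Put $\Lambda=g'(x_0)^*$. By Theorem 1.1(b), $N_G(\operatorname{epi}F)$ lies in the convex cone
$$\{(u^*+\Lambda y^*,\tau):\ (u^*,\tau)\in N_c(\operatorname{epi}f),\ (y^*,\tau)\in N_c(\operatorname{epi}h)\}.$$
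If $\dim X=1$, so does $N_c(\operatorname{epi}F)$, by Lemma 1.5(b). This gives $(0_c)$.

Let both dimensions be at most two. Put $P=\partial_cf(x_0)$ and $Q=\Lambda\partial_ch(y_0)$. By Proposition 2.1 it suffices to show that $P+Q$ is closed, and we may assume that it is nonempty. Consider the cones
$$M=N_G(\operatorname{epi}f),\qquad M'=(\Lambda\times\mathrm{Id}_{\mathbb R})N_G(\operatorname{epi}h),$$
both contained in $X^*\times\,]-\infty,0]$. By $(H_G)$ and Lemma 1.5(c), the cone $M'$ is closed, $M\cap(-M')=\{0\}$, and
$$\overline{\mathrm{co}}\,M'=(\Lambda\times\mathrm{Id}_{\mathbb R})N_c(\operatorname{epi}h).$$
So $P$ and $Q$ are the sections of $\overline{\mathrm{co}}\,M$ and $\overline{\mathrm{co}}\,M'$ at height $-1$. They are closed, and $P^\infty,Q^\infty$ are the sections at height $0$.

If $P^\infty\cap(-Q^\infty)=\{0\}$, then $P+Q$ is closed by [12, Corollary 9.1.2]. Otherwise take $k\ne0$ in this intersection. By symmetry we may assume that $(k,0)\notin M$. The smallest face of $\overline{\mathrm{co}}\,M$ containing $(k,0)$ lies in the face $P^\infty\times\{0\}$. By Lemma 1.5(a), $P^\infty-\mathbb R_+k$ contains a plane. Hence $P+Q=X^*$, and (b) implies (a).

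For the converse, Theorem 2.7 applied to the indicator of $\{0\}\subset\mathbb R$ gives a counterexample with $(\dim X,\dim Y)=(3,1)$.

For the dimensions $(2,3)$, take $f=0$, $h=\varphi$ and $g(\xi_1,\xi_2)=(\xi_1,\xi_2,0)$. By (2.1), $(H_G)$ holds at the origin and $0\notin\mathcal R$. Here $F=-2\sqrt{\xi_1|\xi_2|}$ for $\xi_1\ge0$. For every $\alpha>0$, this function has the gradients $(-\alpha,\pm1/\alpha)$ along two rays issuing from the origin. Averaging and letting $\alpha\downarrow0$, we obtain $0\in\partial_cF(0)$. So $(0_c)$ fails.

If (b) fails, the dimensions of $X$ and $Y$ dominate one of these two pairs. We extend the corresponding example as in Theorem 1.6, making $f$ and $h$ constant along closed complements. ∎

REMARK. Take $X=Y=\mathbb R^n$ and $g=\mathrm{Id}$. The condition $\partial_G^\infty f(x_0)\cap(-\partial_G^\infty h(x_0))=\{0\}$ guarantees
$$\partial_c(f+h)(x_0)\subset\partial_cf(x_0)+\partial_ch(x_0)$$
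for all lower semicontinuous $f,h$ exactly when $n\le2$. A counterexample in $\mathbb R^3$ consists of $\varphi$ and the indicator of $\{\xi_3=0\}$. The corresponding intersection formula holds for all closed sets exactly when $n\le3$, by Theorem 1.6 and Corollary 1.7. ∎
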